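\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,array}
\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sN}{\mathsf{N}}

\title{An Index Coding Problem with Symmetric Neighboring Interference whose Capacity Is Attained by No Linear Code}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a single unicast index coding problem with symmetric neighboring interference (SUICP-SNI), $K$ messages lie on a cycle, and each receiver knows all of them except its wanted message, the $D$ messages after it and the $U$ messages before it. Vaddi and Rajan achieved rates $D+1+\frac{a}{b}$ with $b$-dimensional linear codes, and gave an algorithm to find the best pair $(a,b)$ for their construction. We show that when all linear codes are allowed, a best pair need not exist. For $(K,D,U)=(900,657,240)$, where their upperbound is $900$, we prove that the broadcast rate is $870$ and that every $b$-dimensional linear code, over any field, has length at least $870b+1$. Over algebraically closed fields this length is achieved for every $b$. Thus linear codes approach the capacity but never attain it. Group codes over finite groups do not attain it either. The example belongs to an infinite family with $K=4m^2$ and two known messages per receiver. For each member we find the broadcast rate, and we prove that no linear code attains it in characteristic zero or in any prime characteristic outside an explicit finite set. Attainability by general nonlinear codes is left open.
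\end{abstract}

\section{Introduction and Background}
\label{sec1}
In index coding \cite{ISCO}, one transmitter holds independent messages $x_0,\ldots,x_{K-1}$ and broadcasts a function of them over a noiseless channel. The problem is single unicast (SUICP) if there are $K$ receivers and receiver $R_k$ wants $x_k$. Each receiver already knows some of the other messages. The side-information graph has an edge from $k$ to $j$ when $R_k$ knows $x_j$.

The broadcast rate $\beta$ is the infimum, over all message lengths and all codes, of the number of broadcast bits per bit of one message \cite{ICVLP}. The capacity is $1/\beta$. A $b$-dimensional linear code of length $\ell$ over a field $\F$ is a linear map $(\F^b)^K\to\F^\ell$ from which every receiver can decode. Its rate is $\ell/b$. We write $\ell_b(\F)$ for the least possible length.

\subsection{Symmetric neighboring interference}
In the $(K,D,U)$ SUICP-SNI, the messages unknown to $R_k$ are $x_{k-U},\ldots,x_{k+D}$, so its side-information is
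\[
\mathcal{K}_k=\{x_{k+D+1},\ldots,x_{k+K-U-1}\}.
\]
Reversing the cycle interchanges $U$ and $D$, so we impose no order on them. The problem arises from topological interference management in wireless networks \cite{TIM}.

\subsection{Review of the known bounds}
Maleki, Cadambe and Jafar \cite{MCJ} showed that $\beta\geq D+1$, and that this is tight as $K\to\infty$ with $U\leq D$ fixed. Blasiak, Kleinberg and Lubetzky \cite{ICVLP} found $\beta=K/\lfloor K/2\rfloor$ for $U=D=1$. Vaddi and Rajan \cite{VaR4} found $\beta=D+1$ for $U=\gcd(K,D+1)-1$.

For general parameters, Vaddi and Rajan \cite{VaR5} constructed a $b$-dimensional linear code of rate $D+1+\frac{a}{b}$, over every finite field, whenever
\begin{align}
\label{air}
\gcd(bK,\,b(D+1)+a)\geq b(U+1).
\end{align}
In \cite{VaR6} they gave an algorithm to minimize $\frac ab$ subject to \eqref{air}, and denoted the resulting upperbound by $R_{airm}$. It recovers the three exact results above. In \cite{VaR7} they improved it using scalar codes. For $(900,657,240)$, the bounds of \cite{VaR6} and \cite{VaR7} are $900$ and $898$.

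One may hope that a richer construction, followed by a similar search over $(a,b)$, would always return a capacity-achieving linear code. We prove that this is impossible. Networks with unachievable capacity have been built for that purpose \cite{DFZ}. Our example lies in the classical cyclic family, and each receiver knows only two messages.

\subsection{Review of related results on plane curves}
We pass between index codes and polynomials $f(z,y)$ by the spectral curve method for periodic difference operators \cite{vMM,KO}. Lemmas \ref{lemdet} and \ref{lemcurve} adapt that method.

The converse then asks whether a polynomial with a given Newton triangle can have a given multiplicity at $(1,1)$. Such questions govern the finite generation of symbolic Rees rings. In characteristic zero, non-existence results are due to Goto, Nishida and Watanabe \cite{GNW} and to Gonz\'alez and Karu \cite{GK}. In positive characteristic, finite generation holds whenever the associated blown-up surface has a negative curve besides the exceptional one \cite{Cut}.

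The closest work to our converse is that of Kurano \cite{Kur}. He treats the borderline case of a curve of self-intersection zero, and finds a triangle for which finite generation holds exactly in characteristics $2$ and $3$. Our triangles are also borderline, but we need one with no exceptional characteristic. We borrow from \cite{KN,Kur} the idea of comparing two power series charts along $y=1$, and from Totaro \cite{Tot} the idea of following an obstruction through $p$th powers. We do not use their theorems.

\subsection{Contributions}
For coprime $m,r$ with $0<2r<m$, we define an SUICP-SNI $\cP(m,r)$ with $K=4m^2$ and $U+D=K-3$. Let
\[
\rho=m^3-2(m-2r)(m^2+r^2).
\]
\begin{itemize}
\item We prove that $\cP(m,r)$ has $\beta=K-2m$, and that $\ell_b(\F)\leq\beta b+1$ for every $b$ and every algebraically closed $\F$ (Theorem \ref{thm1}).
\item We prove that $\ell_b(\F)\geq \beta b+1$ for every $b$ if the characteristic of $\F$ is zero or does not divide $m(m-2r)\rho$ (Theorem \ref{thm2}).
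\item For $\cP(15,4)$, which is the $(900,657,240)$ SUICP-SNI, we prove this lowerbound over every field (Theorem \ref{thm3}). We extend non-attainment to finite group codes, and to linear codes for infinitely many other parameter triples.
\end{itemize}

Section \ref{sec2} contains the achievability results and Section \ref{sec3} the converse. Section \ref{sec4} gives consequences, and Section \ref{sec5} lists what remains open. Message subscripts are read modulo $K$.

\section{Vector Linear Index Codes from Polynomials: Achievability Results}
\label{sec2}
\begin{definition}
Let $m,r$ be coprime with $0<2r<m$, and let $c\in\{1,\ldots,m-1\}$ satisfy $rc\equiv-1\pmod m$. The problem $\cP(m,r)$ is the SUICP-SNI with
\[
K=4m^2,\quad D=4mc-3,\quad U=4m(m-c).
\]
With $n=D+1$, receiver $R_k$ knows exactly $x_{k+n}$ and $x_{k+n+1}$.
\end{definition}

Call a subspace $\cC\subseteq(\F^b)^K$ \emph{admissible} if, for $x\in\cC$ and every $k$, $x_{k+n}=x_{k+n+1}=0$ implies $x_k=0$. A linear map is an index code exactly when its kernel is admissible. Hence $Kb-\ell_b(\F)$ is the largest dimension of an admissible subspace.

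\begin{lemma}
\label{lemmais}
For any $j$, deleting the $2m$ vertices $k\equiv j,j+1\pmod{4m}$ makes the side-information graph acyclic. Hence $\beta\geq K-2m$ and $\ell_b(\F)\geq(K-2m)b$.
\end{lemma}
\begin{proof}
Since $n\equiv-2\pmod{4m}$, each remaining edge lowers the residue of $k-j$ in $\{2,\ldots,4m-1\}$. So there is no cycle. In any index code, the broadcast and the deleted messages therefore determine all the messages, one after another. This is the acyclic subgraph bound of \cite{YBJK}.
\end{proof}

\begin{definition}
Let $\Delta$ be the triangle with vertices
\[
(0,0),\quad P=(2m,2r),\quad Q=(m,2m+r).
\]
Put $\lambda=r/m$, $\eta=Q-P$ and $\mathbf{z}^{(i,j)}=z^iy^j$. The \emph{multiplicity} of a Laurent polynomial in $z,y$ is its order of vanishing at $(1,1)$.
\end{definition}

The vectors $Q$ and $\eta$ are primitive, and $\det(P,Q)=K$. From $rc\equiv-1\pmod m$ we get
\begin{align}
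\label{cong}
n\eta\equiv P,\quad (n+1)\eta\equiv Q\pmod{K\Z^2}.
\end{align}

\begin{lemma}
\label{lemdet}
If $\ell_b(\F)\leq Kb-d$, then there is a polynomial over $\F$, supported in $b\Delta$, with constant term $1$ and multiplicity at least $d$.
\end{lemma}
\begin{proof}
On an admissible subspace of dimension $d$ we have $x_k=A_kx_{k+n}+B_kx_{k+n+1}$ for some $b\times b$ matrices $A_k,B_k$. Let $k'$ and $k''$ be the residues of $k+n$ and $k+n+1$ in $\{0,\ldots,K-1\}$. Form the block matrix whose $k$th block row has the identity in position $k$ and the blocks
\[
-A_k\mathbf{z}^{(k\eta+P-k'\eta)/K},\quad -B_k\mathbf{z}^{(k\eta+Q-k''\eta)/K}
\]
in positions $k'$ and $k''$. The exponents are integral by \eqref{cong}. Let $f$ be its determinant.

Each term of the determinant uses every block row and block column $b$ times, so the multiples of $\eta$ cancel. Its exponent is $(iP+jQ)/K$ with $i,j\geq0$ and $i+j\leq Kb$, which lies in $b\Delta$. Only the diagonal term has exponent zero. Finally, the matrix has nullity at least $d$ at $(1,1)$. After constant column operations, $d$ of its columns vanish there.
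\end{proof}

\begin{lemma}
\label{lemcurve}
Let $\F$ be algebraically closed. If $f$ has Newton polygon exactly $b\Delta$ and multiplicity $d$, then $\ell_b(\F)\leq Kb-d$.
\end{lemma}
\begin{proof}
The Newton polygon of each irreducible factor is a translate of some $b'\Delta$, and $b'$ is an integer since $Q$ is primitive. Both $b$ and $d$ add over the factors, and codes can be concatenated. So we may assume that $f$ is irreducible. Let $\Gamma$ be the smooth projective model of $f=0$, and $g$ its genus.

Let $\Omega$ be the lattice generated by $e_1=P/K$ and $e_2=Q/K$. By \eqref{cong} it lies in $\Z^2+\Z\eta/K$. The two lattices are equal, as both have covolume $1/K$. We identify the class of $k\eta/K$ in $\Omega/\Z^2$ with the index $k$. Then $e_1$ and $e_2$ correspond to $n$ and $n+1$.

The edges $0Q$, $0P$, $PQ$ have primitive inner normals $(2m+r,-m)$, $(-r,m)$, $(r-2m,-m)$. The corresponding boundary divisors of the toric surface \cite{Ful} cut out effective divisors $X,Y,Z$ on $\Gamma$ with disjoint supports. Their degrees are the lattice lengths $b,2b,b$ of the edges of $b\Delta$. For $\omega=ie_1+je_2\in\Z^2$, the integer $j$ is even and
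\[
\operatorname{div}\mathbf{z}^\omega=iX+\tfrac j2Y-(i+j)Z.
\]
Split $Y=Y_0+Y_1$ into effective divisors of degree $b$. For every $\omega=ie_1+je_2\in\Omega$, define the degree zero divisor
\[
E_\omega=iX+\lceil j/2\rceil Y_0+\lfloor j/2\rfloor Y_1-(i+j)Z.
\]
For $\omega'\in\Z^2$ we have $E_{\omega+\omega'}=E_\omega+\operatorname{div}\mathbf{z}^{\omega'}$. So these divisors fall into at most $K$ classes.

The effective classes of degree $g-1$ form a proper closed subset of $\operatorname{Pic}^{g-1}(\Gamma)$. Hence there is a divisor $L$ of degree $g-1$ with $H^0(L-E_\omega)=0$ for all $\omega$. By Riemann--Roch, the space of rational functions
\[
W^h_\omega=H^0(L-E_\omega+hZ)
\]
has dimension $hb$ for $h\geq0$. For $h\geq2$ it contains $W^{h-1}_{\omega+e_1}$ and $W^{h-1}_{\omega+e_2}$. Their intersection is $W^{h-2}_{\omega+e_1+e_2}$, because $X$ and $Y$ are disjoint. Counting dimensions gives
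\begin{align}
\label{sum}
W^h_\omega=W^{h-1}_{\omega+e_1}+W^{h-1}_{\omega+e_2}.
\end{align}

Let $J$ be the divisor that gives each point of $\Gamma$ over $(1,1)$ the weight $\min\{\operatorname{ord}(z-1),\operatorname{ord}(y-1)\}$. Intersecting with a general line through $(1,1)$ shows that $\deg J=d$. Every $W^h_\omega$ maps by restriction to the $d$-dimensional space $T=H^0(\mathcal{O}(L)/\mathcal{O}(L-J))$. Monomials act on $T$ as the identity. So the image $T_k$ of $W^1_\omega$ depends only on the class $k$ of $\omega$, and $\dim T_k\leq b$.

From $W^1_\omega\subseteq W^2_\omega$ and \eqref{sum} we get $T_k\subseteq T_{k+n}+T_{k+n+1}$. For large $h$, the space $W^h_0$ maps onto $T$, so \eqref{sum} also gives $\sum_kT_k=T$. Choose $b$ vectors spanning each $T_k$. Evaluating the linear functionals of $T$ on these $Kb$ vectors gives an admissible subspace of dimension $d$.
\end{proof}

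\begin{lemma}
\label{lemint}
Over every field there is a polynomial with Newton polygon $b\Delta$ and multiplicity at least $2mb-1$.
\end{lemma}
\begin{proof}
Let $N=2mb$. The $i$th vertical section of $b\Delta$ has length $2\min(i,N-i)$. Choose $2i-1$ consecutive lattice points in column $i$ for $1\leq i\leq mb$, and $2i$ consecutive lattice points in column $N-i$ for $1\leq i<mb$. This can be done avoiding the three vertices. There are $\binom N2$ chosen points. The columns with more than $j$ of them are $N-1-j$ consecutive columns.

Let $h\neq0$ be supported on the chosen points, and let $(y-1)^j$ be the largest power of $y-1$ dividing $h$. The columns with at most $j$ chosen points do not occur in $h$. So $h/(y-1)^j$ at $y=1$ is a nonzero polynomial supported on $N-1-j$ consecutive powers of $z$. It vanishes at $z=1$ to order at most $N-2-j$. Hence $h$ has multiplicity at most $N-2$.

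The chosen monomials are therefore a basis of the $\binom N2$-dimensional quotient by $(z-1,y-1)^{N-1}$. Adding a suitable combination of them to $1+\mathbf{z}^{bP}+\mathbf{z}^{bQ}$ gives the required polynomial.
\end{proof}

\begin{theorem}
\label{thm1}
The problem $\cP(m,r)$ has $\beta=K-2m$. If $\F$ is algebraically closed, then $\ell_b(\F)\leq\beta b+1$ for every $b$. Over every field, $\inf_b\ell_b(\F)/b=\beta$.
\end{theorem}
\begin{proof}
Lemmas \ref{lemcurve} and \ref{lemint} give the length $(K-2m)b+1$ over algebraically closed fields. A code over the algebraic closure of a prime field is defined over an extension of some finite degree $e$. It is then an $eb$-dimensional code of the same rate over the prime field, and so over every field of that characteristic. Let $b\to\infty$ and apply Lemma \ref{lemmais}.
\end{proof}

\section{Lowerbound on the Length of Linear Index Codes}
\label{sec3}
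We now show that the extra symbol in Theorem \ref{thm1} cannot be removed. Extending the field preserves a linear code, so we take $\F$ algebraically closed, of characteristic $p\geq0$.

\begin{definition}
Let $s=y-1$. The \emph{left} and \emph{right expansions} of a series in $\F[[u,v]]$ are obtained by substituting
\[
(u,v)=\frac{(s,\,zs)}{1-z}\quad\text{and}\quad (u,v)=\frac{(-ws,\,-s)}{1-w}
\]
and expanding in $\F[[z,s]]$ and $\F[[w,s]]$. These are the same substitution with $w=1/z$, and $y=1+u-v$ in both.

Let $\cA$ be the set of series such that, for every $j$, the coefficient of $z^j$ in the left expansion is a linear combination of the $y^e$ with
\[
\lambda j\leq e\leq(2+\lambda)j.
\]
Define $\cB$ in the same way from the coefficient of $w^j$ in the right expansion, with
\[
-\lambda j\leq e\leq(2-\lambda)j.
\]
\end{definition}

Both sets are $\F$-subalgebras, closed under convergent sums. The \emph{lowest form} of a nonzero series is its nonzero homogeneous part of least degree.

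\begin{lemma}
\label{lemser}
If some $f$ supported in $b\Delta$ has constant term $1$ and multiplicity at least $2mb$, then $\cA\cap\cB\neq\F$.
\end{lemma}
\begin{proof}
Let $N=2mb$ and write $f=\sum_hf_h(z)s^h$. Each $f_h$ has degree at most $N$ and vanishes at $z=1$ to order at least $N-h$. The first and last columns of $b\Delta$ are single points. Hence $f_0=(1-z)^N$, and $\mathbf{z}^{bP}$ has coefficient $1$ in $f$.

Now $f_hs^h/(1-z)^N$ is $u^h$ times a polynomial of degree at most $h$ in $z=v/u$. So $F=f/(1-z)^N$ is a polynomial in $u,v$ with constant term $1$. The nonconstant series $(uv)^{mb}y^{rb}/F$ has the expansions
\[
\frac{z^{mb}y^{rb}s^N}{f}\quad\text{and}\quad\frac{w^{mb}y^{-rb}s^N}{w^Ny^{-2rb}f}.
\]
In each fraction, the numerator and denominator use only permitted exponents. The denominators are $1$ modulo $z$ and modulo $w$, respectively. So the series lies in $\cA\cap\cB$.
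\end{proof}

By Lemmas \ref{lemdet} and \ref{lemser}, the equality $\cA\cap\cB=\F$ implies $\ell_b(\F)\geq\beta b+1$ for all $b$. The rest of this section proves that equality.

\begin{definition}
A monomial $u^iv^j$ is \emph{$\cA$-free} if $i<j$ or $i=j\in m\Z$. It is \emph{$\cB$-free} if $i>j$ or $i=j\in m\Z$.
\end{definition}

\begin{lemma}
\label{lemfree}
The following hold for $\cA$, and also for $\cB$ with $u$ and $v$ interchanged.
\begin{enumerate}
\item The coefficients of an element of $\cA$ at the $\cA$-free monomials can be chosen arbitrarily. Every other coefficient is a linear function of the free coefficients of smaller degree. In particular, lowest forms contain only $\cA$-free monomials, and each such monomial is a lowest form.
\item An element of $\cA$ with no terms of degree below $2\nu$ is divisible by $v^\nu$.
\item If $p>0$ and $\Pi^p\in\cA$, then $\Pi\in\cA$.
\end{enumerate}
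\end{lemma}
\begin{proof}
The permitted exponents for $z^j$ are $l_j$ consecutive integers, where $l_j=2j+1$ if $m\mid j$ and $l_j=2j$ otherwise. So the coefficient of $z^j$ is arbitrary modulo $s^{l_j}$, and it is determined by this residue.

Let $\theta_{ij}$ be the coefficient of $u^iv^j$. The coefficient of $z^js^{i+j}$ in the left expansion is $\theta_{ij}$ plus a combination of the $\theta_{i'j'}$ of the same degree with $j'<j$. It is constrained exactly when $i+j\geq l_j$, that is, when $u^iv^j$ is not $\cA$-free. In that case those $u^{i'}v^{j'}$ are not free either. Induction on the degree and then on $j$ proves 1).

In 2), for $j<\nu$ the coefficient of $z^j$ vanishes modulo $s^{l_j}$, so it is zero.

In 3), the $p$th power of the coefficient of $z^j$ in $\Pi$ is the coefficient of $z^{pj}$ in $\Pi^p$. This is a Laurent polynomial in $y$ with zero derivative, so its exponents are multiples of $p$. Divide them by $p$. The proofs for $\cB$ are the same.
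\end{proof}

\begin{definition}
Let $\nu=mk$ and $\mu=rk$ for an integer $k\geq1$. A \emph{pair of order $\nu$} consists of $(uv)^\nu\Psi_A\in\cA$ and $(uv)^\nu\Psi_B\in\cB$, where the series $\Psi_A,\Psi_B$ have constant term $1$. The pair has \emph{depth $t$} if $\Psi_A$ and $\Psi_B$ agree at all $u^iv^j$ with $i\neq j$ and $i+j<2t$. We write $\delta_t$ for the coefficient of $(uv)^t$ in $\Psi_A-\Psi_B$.
\end{definition}

\begin{lemma}
\label{lemdelta}
For a pair of order $\nu$ and depth $2$,
\[
\delta_1=4\mu-2\nu,\qquad \delta_2=-\nu-(\mu^2+\nu+2)\delta_1.
\]
If $(m,r)=(15,4)$, $p=7$, $\nu\equiv-2\pmod 7$ and the pair has depth $3$, then $\delta_3=-6$.
\end{lemma}
\begin{proof}
Let $\sum_tL_tz^t$ be the left expansion of $\Psi_A$ times $(1-z)^{-2\nu}$. Let $\sum_tM_tw^t$ be the right expansion of $\Psi_B$ times $(1-w)^{-2\nu}$. The coefficients of $z^{\nu+t}$ and $w^{\nu+t}$ in the pair are $s^{2\nu}L_t$ and $s^{2\nu}M_t$. Membership in $\cA$ and $\cB$ therefore gives
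\begin{align}
\label{cond}
\begin{gathered}
L_0=y^\mu,\qquad M_0=y^{-\mu},\\
y^{-\mu-1}L_t,\ y^{\mu}M_t\in\F[s]\text{ have degree}<2t
\end{gathered}
\end{align}
for $1\leq t<m/r$. This range includes $t=1,2$.

Write $\theta^A_{ij},\theta^B_{ij}$ for the coefficients of $\Psi_A,\Psi_B$, and drop the superscript where they must agree. Put
\[
\sigma_j=\sum_i\theta^A_{ij}s^{i+j},\qquad\tau_i=\sum_j\theta^B_{ij}(-s)^{i+j}.
\]
Let $\sN$ and $\binom{\sN}{2}$ be the operators that multiply $s^h$ by $2\nu+h$ and $\binom{2\nu+h}{2}$. Multiplying the $s^h$ term of $\sum_t L_tz^t$ by $(1-z)^{2\nu+h}$ gives
\begin{align}
\label{inv}
\begin{gathered}
\sigma_0=L_0,\qquad\sigma_1=L_1-\sN L_0,\\
\sigma_2=L_2-\sN L_1+\tbinom{\sN}{2}L_0.
\end{gathered}
\end{align}
The same identities hold for $\tau$ and $M$.

From $L_0$ and $M_0$ we read off $\theta_{10}=\theta_{01}=\mu$, $\theta_{20}=\binom\mu2$ and $\theta_{02}=\binom{\mu+1}{2}$. These fix $L_1$ and $M_1$ modulo $s^2$, and then \eqref{cond} gives
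\begin{align*}
L_1&=y^{\mu+1}\big(2\nu+(2\mu-2\nu)s\big),\\
M_1&=y^{-\mu}(2\nu-2\mu s).
\end{align*}
By \eqref{inv},
\begin{align*}
\sigma_1&=y^{\mu-1}\big(\mu s+(4\mu-2\nu)s^2+(2\mu-2\nu)s^3\big),\\
\tau_1&=-\mu y^{-\mu-1}(s+2s^2).
\end{align*}
Hence $\theta^A_{11}=\mu^2+3\mu-2\nu$ and $\theta^B_{11}=\mu^2-\mu$, which gives $\delta_1$. The $s^3$ terms give
\begin{align*}
\theta_{21}&=\mu\tbinom{\mu-1}{2}+4\mu^2-2\mu-2\mu\nu,\\
\theta_{12}&=\mu\tbinom{\mu+2}{2}-2\mu(\mu+1).
\end{align*}

Next, take the coefficient of $s^4$ in $y^{-\mu-1}\sigma_2$ and in $y^\mu\tau_2$. By \eqref{cond}, $L_2$ and $M_2$ contribute nothing. Using
\[
\tbinom{\sN}{2}y^e=\tbinom{2\nu}{2}y^e+2\nu e\,sy^{e-1}+\tbinom e2s^2y^{e-2},
\]
we obtain
\begin{align*}
&\theta^A_{22}-(\mu+1)\theta_{12}+\tbinom{\mu+2}{2}\theta_{02}\\
&\qquad=-(\mu+1)(2\mu-4\nu)+\tbinom{2\nu}{2}-8\mu\nu+6\tbinom\mu2,\\
&\theta^B_{22}-\mu\theta_{21}+\tbinom\mu2\theta_{20}\\
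&\qquad=-2\mu(\mu+\nu)+2\mu\nu+3\tbinom{\mu+1}{2}.
\end{align*}
All terms are images of integers, so we may simplify in $\Z$ before reducing. The results are the integers
\begin{align*}
\theta^A_{22}&=\tfrac14(\mu^4-4\mu^3-7\mu^2-26\mu)-4\mu\nu+2\nu^2+3\nu,\\
\theta^B_{22}&=\tfrac14(\mu^4+12\mu^3-7\mu^2+6\mu)-2\mu^2\nu.
\end{align*}
Their difference is the stated $\delta_2$.

In the last case, \eqref{cond} holds for $t\leq3$, and $\mu\equiv-1\pmod7$. As in Lemma \ref{lemfree}, these conditions modulo $s^7$, together with depth $3$, determine $\Psi_A$ and $\Psi_B$ below degree $6$ and determine $\delta_3$. They depend only on $\nu$ and $\mu$ modulo $7$. It is thus enough to exhibit one solution with $\nu=-2$ and $\mu=-1$. Take
\[
\Psi_A=\frac{(1-v+uv)^2}{y},\quad\Psi_B=\Psi_A-2(uv)^2+6(uv)^3.
\]
The identity $(1-z)^2(1-v+uv)=1+y(y-3)z+yz^2$ gives
\begin{align*}
L_0&=y^{-1},& M_0&=y,\\
L_1&=2(y-3),& M_1&=2y(y-3),\\
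L_2&=y(y-3)^2+2,& M_2&=y(y-3)^2+2-2s^4,\\
L_3&=2y(y-3),& M_3&=2(y-3)+6s^6.
\end{align*}
Both $M_2$ and $M_3$ vanish at $y=0$, so \eqref{cond} holds. Hence $\delta_3=-6$.
\end{proof}

\begin{lemma}
\label{lemred}
Suppose that $p>0$, $p\nmid m$ and $\cA\cap\cB\neq\F$. Then there is a pair of order $\nu$, with $p\nmid\nu$, such that $\delta_t=0$ whenever $p\nmid\nu+t$. It has depth $2$, and it has depth $3$ if $p\geq5$.
\end{lemma}
\begin{proof}
By Lemma \ref{lemfree}, we can take $p$th roots until we have $\Theta\in\cA\cap\cB$ that is not a $p$th power. Call $u^iv^j$ a \emph{$p$-monomial} if $p$ divides $i$ and $j$. Since $p\nmid m$, each $\cA$-free $p$-monomial is the $p$th power of an $\cA$-free monomial. It is therefore the lowest form of the $p$th power of an element of $\cA$.

Subtract multiples of these $p$th powers from $\Theta$, in order of increasing degree. This gives $\Theta_A\in\cA$ that contains no $\cA$-free $p$-monomial and agrees with $\Theta$ at all monomials other than $p$-monomials. Construct $\Theta_B\in\cB$ in the same way.

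The lowest form of $\Theta_A$ contains only $\cA$-free monomials, and hence no $p$-monomial. So it equals the lowest form of the series obtained from $\Theta$ by deleting all $p$-monomials. The same is true of $\Theta_B$. This common form is both $\cA$-free and $\cB$-free. After scaling, it is $(uv)^\nu$ with $m\mid\nu$ and $p\nmid\nu$.

By Lemma \ref{lemfree}, $v^\nu$ divides $\Theta_A$ and $u^\nu$ divides $\Theta_B$. A monomial $u^iv^j$ of $\Theta_A$ with $i<\nu$ would be $\cA$-free. It would then not be a $p$-monomial, and would occur in $\Theta_B$, which is impossible. So $(uv)^\nu$ divides $\Theta_A$, and likewise $\Theta_B$.

We now have a pair in which $\Psi_A-\Psi_B$ contains only monomials with $i\equiv j\equiv-\nu\not\equiv0\pmod p$. If $i\neq j$, such a monomial has degree at least $p+2$. The claims follow.
\end{proof}

\begin{theorem}
\label{thm2}
Let $\F$ be any field whose characteristic is zero or a prime not dividing $m(m-2r)\rho$. Then $\cP(m,r)$ has $\ell_b(\F)\geq\beta b+1$ for every $b$.
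\end{theorem}
\begin{proof}
Suppose that $\cA\cap\cB\neq\F$. Note that $\delta_1=-2k(m-2r)$.

Let $p=0$. Take a nonzero $\Theta\in\cA\cap\cB$ with zero constant term. By Lemma \ref{lemfree}, after scaling, $(\Theta,\Theta)$ is a pair of some order $\nu$. Then $\delta_1=0$, a contradiction.

Now let $p>0$ with $p\nmid m$, and take the pair of Lemma \ref{lemred}.

\textit{Case (i): $\delta_1\neq0$.} Then $\nu=-1$ and $\mu=-r/m$ in $\F$. Lemma \ref{lemdelta} gives
\[
\delta_2=1-\Big(1+\frac{r^2}{m^2}\Big)\Big(2-\frac{4r}{m}\Big)=\frac{\rho}{m^3}.
\]
But $\nu+2\neq0$ in $\F$, so $\delta_2=0$. Hence $p\mid\rho$.

\textit{Case (ii): $\delta_1=0$.} Then $\delta_2=-\nu\neq0$, so $p\mid\nu+2$. As $p\nmid\nu$, the prime $p$ is odd and does not divide $k$. Hence $p\mid m-2r$.

Both cases contradict the hypothesis.
\end{proof}

Only finitely many primes are excluded. Indeed, $\rho=0$ would force $m\mid4r^3$ and so $(m,r)=(4,1)$, where $\rho=-4$. For $(m,r)=(15,4)$ we have $\rho=3375-3374=1$, and the three remaining primes can also be handled.

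\begin{theorem}
\label{thm3}
The $(900,657,240)$ SUICP-SNI has $\beta=870$, and
\[
\ell_b(\F)\geq870b+1
\]
for every field $\F$ and every $b\geq1$. Equality holds for every $b$ if $\F$ is algebraically closed.
\end{theorem}
\begin{proof}
This is $\cP(15,4)$, with $c=11$. By Theorem \ref{thm1} it suffices to show that $\cA\cap\cB=\F$. The proof of Theorem \ref{thm2} does so unless $p\in\{3,5,7\}$. Suppose that $\cA\cap\cB\neq\F$.

\textit{Case (i): $p=7$.} The pair of Lemma \ref{lemred} has depth $3$ and $\delta_1=-14k=0$. As in the last proof, $\nu\equiv-2\pmod7$. Then $7\nmid\nu+3$, so $\delta_3=0$. But Lemma \ref{lemdelta} gives $\delta_3=-6\neq0$.

\textit{Case (ii): $p=3$ or $p=5$.} We construct $\Phi_A\in\cA$ and $\Phi_B\in\cB$ degree by degree. In both, let $(uv)^{15}$ have coefficient $1$ and all other $(uv)^{15k}$ have coefficient $0$. In each degree, the non-free coefficients are fixed by Lemma \ref{lemfree}. Copy those with $i>j$ from $\Phi_A$ to $\Phi_B$, and those with $i<j$ from $\Phi_B$ to $\Phi_A$.

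Both series have lowest form $(uv)^{15}$, and they differ only at powers of $uv$. By Lemma \ref{lemfree} they form a pair of order $15$. By Lemma \ref{lemdelta}, the lowest form of $\Phi_A-\Phi_B$ is $-14(uv)^{16}\neq0$.

Write $k=p^ek'$ with $p\nmid k'$. The lowest form of
\[
\Phi_A^k-\Phi_B^k=(\Phi_A^{k'}-\Phi_B^{k'})^{p^e}
\]
is a nonzero multiple of $(uv)^{\kappa(k)}$, where $\kappa(k)=15k+p^e$. No $\kappa(k)$ is a multiple of $15$. The $\kappa(k)$ are also distinct. Indeed, since $p\mid15$, the exact power of $p$ in $\kappa(k)$ is $p^e$, and this recovers $k$.

Take a nonzero $\Theta\in\cA\cap\cB$ with zero constant term. Choose $c_1,c_2,\ldots$ successively so that $\Theta_B=\Theta-\sum_kc_k\Phi_B^k$ contains no monomial $(uv)^{15k}$. The lowest form of $\Theta$ is a multiple of such a monomial, so some $c_k$ is nonzero. Put $\Theta_A=\Theta-\sum_kc_k\Phi_A^k\in\cA$. Then
\[
\Theta_B-\Theta_A=\sum_kc_k(\Phi_A^k-\Phi_B^k).
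\]
The lowest form of the right side is a nonzero multiple of some $(uv)^{\kappa(k)}$, which is neither $\cA$-free nor $\cB$-free.

On the left, a lowest form of $\Theta_B$ contains only monomials with $i>j$, and a lowest form of $\Theta_A$ contains only $\cA$-free monomials. These cannot cancel. So the lowest form of the left side contains only free monomials, a contradiction.
\end{proof}

\begin{example}
The smallest member $\cP(3,1)$ is the $(36,21,12)$ SUICP-SNI, in which $R_k$ knows $x_{k+22}$ and $x_{k+23}$. Here $\beta=30$ and $m(m-2r)\rho=21$. Binary linear codes have rates arbitrarily close to $30$, but none has rate $30$. The same holds for real and complex linear codes.
\end{example}

\section{Consequences of the Lowerbound}
\label{sec4}
The following is Theorem \ref{thm3} in the notation of \cite{VaR6}, with $D+1=658$.

\begin{corollary}
For the $(900,657,240)$ SUICP-SNI over an algebraically closed field, a $b$-dimensional linear code of length $b(D+1)+a$ exists if and only if $a\geq212b+1$. Over every field, the achievable ratios $\frac ab$ have infimum $212$ and no minimum.
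\end{corollary}

In a \emph{group code} over a finite group $\cG$, each message is an element of $\cG$, and the transmitter sends the coset of $(x_0,\ldots,x_{K-1})$ modulo a fixed subgroup $\cC\leq\cG^K$. This includes the codes that are linear over finite rings and modules.

\begin{corollary}
For the $(900,657,240)$ SUICP-SNI, every group code over a finite group $\cG\neq1$ uses more than $|\cG|^{870}$ broadcast values.
\end{corollary}
\begin{proof}
Suppose that $|\cC|\geq|\cG|^{30}$. By Lemma \ref{lemmais}, the projection of $\cC$ to the $30$ coordinates congruent to $j$ or $j+1$ modulo $60$ is injective, and hence bijective. So both $(x_{k+n},x_{k+n+1})$ and $(x_k,x_{k+n+1})$ take all values in $\cG^2$.

By the first fact and decodability, $x_k=\phi_k(x_{k+n})\psi_k(x_{k+n+1})$ on $\cC$, for endomorphisms $\phi_k,\psi_k$ of $\cG$ with commuting images. By the second, $\phi_k$ is onto. So $\psi_k(\cG)$ is central.

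If $\cG=[\cG,\cG]$, every $\psi_k$ is trivial. Then $\gcd(658,900)=2$ coordinates determine an element of $\cC$, a contradiction. Otherwise $V=\cG/[\cG,\cG]\cG^p$ is a nonzero $\F_p$-space for some prime $p$, where $\cG^p$ is generated by the $p$th powers. The maps $\phi_k,\psi_k$ descend to $V$. The image of $\cC$ in $V^K$ is thus admissible, with dimension at least $30\dim V$. This contradicts Theorem \ref{thm3}.
\end{proof}

\begin{corollary}
For every $t\geq1$, the $(900t,\,658t-1,\,241t-1)$ SUICP-SNI has $\beta=870t$, and no linear code over any field attains this rate.
\end{corollary}
\begin{proof}
The known messages have offsets $658t+i$ for $0\leq i\leq t$. Each residue class modulo $t$ carries a copy of $\cP(15,4)$, so $\beta\leq870t$. Modulo $60t$ the offsets lie between $-2t$ and $-t$. Deleting the $30t$ vertices with residues $0,\ldots,2t-1$ leaves an acyclic graph, so $\beta\geq870t$.

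Repeat the proof of Lemma \ref{lemdet} with $900t$ in place of $K$, using the vector $tP+i\eta$ for the offset $658t+i$. A $b$-dimensional code of length $870tb$ gives a polynomial supported in $tb\Delta$, with constant term $1$ and multiplicity at least $30tb$. Lemma \ref{lemser} and the proof of Theorem \ref{thm3} exclude it.
\end{proof}

Table \ref{table1} compares $\beta$ with the earlier bounds. By \eqref{air}, $R_{airm}/K$ is a fraction that is at least $(D+1)/K$ and has reduced denominator at most $K/(U+1)$. This forces $R_{airm}=K$ in every row.

\begin{table}[ht]
\centering
\setlength{\tabcolsep}{3.5pt}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$(m,r)$&$(K,D,U)$&$D+1$&$R_{airm}$&$\beta$&Open $p$\\
\hline
$(3,1)$&$(36,21,12)$&22&36&30&$3,7$\\
\hline
$(4,1)$&$(64,45,16)$&46&64&56&$2$\\
\hline
$(5,1)$&$(100,77,20)$&78&100&90&$3,5,31$\\
\hline
$(15,4)$&$(900,657,240)$&658&900&870&none\\
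\hline
\end{tabular}
\vspace{5pt}
\caption{Some problems $\cP(m,r)$. No linear code attains $\beta$, except possibly in the characteristics in the last column.}
\label{table1}
\end{table}

\section{Discussion}
\label{sec5}
We found the broadcast rate of a family of SUICP-SNI, and one member for which every linear code needs at least one symbol more than the capacity allows. For that problem, no choice of field, dimension or encoding matrix gives an optimal linear code. Coming within $\epsilon$ of the broadcast rate requires dimension at least $1/\epsilon$, and over algebraically closed fields dimension $\lceil1/\epsilon\rceil$ is enough. The lowerbound holds over $\mathbb{R}$ and $\mathbb{C}$, so it also applies to the linear schemes of \cite{TIM} for the corresponding wireless network with constant channels.

We have not shown that general nonlinear codes fail to attain the capacity. We have also not found $\ell_b(\F)$ exactly over a fixed finite field. Finally, all our problems have $\beta>D+1$. It would be interesting to know whether an SUICP-SNI with $\beta=D+1$ can have no optimal linear code over any field.

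\end{document}
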